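\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nh}{\hat{N}}

\title{The HeteroChebtrunc Error Bound via the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HeteroChebtrunc, due to Nakatsukasa and Zhang, approximates a function on $[-1,1]$ from samples whose noise has an unknown, non-constant variance. Its error bound was derived from a Bernstein-type inequality for the sample variance, a bound for ratios of sample variances, and the error theorem for the earlier algorithm NoisyChebtrunc. We give a short proof that needs none of these. A second-moment computation shows that estimating the variances has asymptotically no effect on the error, and for known variances the bound follows from the central limit theorem. The proof gives smaller constants, replaces subgaussianity by moment conditions, and accounts for the reuse of the samples from which the variances are estimated.
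\end{abstract}

\section{Introduction}

A basic way to approximate $f\in C[-1,1]$ by a polynomial is to interpolate it at the Chebyshev points $x_i=\cos(i\pi/\Nh)$, $0\le i\le\Nh$. Suppose that an evaluation at $x$ returns only
\[
y=f(x)+\epsilon_x,
\]
where $\epsilon_x$ has mean $0$ and unknown variance $\sigma(x)^2$, and all evaluations, including repeated ones, are independent. It then pays to sample more often where the noise is larger.

The algorithm HeteroChebtrunc of Nakatsukasa and Zhang \cite{NZ} does this as follows. Given a budget $N+1$ and a fixed $0<r<1$, let $m=\lfloor rN/(\Nh+1)\rfloor$ and $M=N+1-rN$.
\begin{enumerate}
\item Draw $m$ \emph{pre-samples} at each $x_i$, and let $S_i^2$ be their unbiased sample variance.
\item Continue sampling at $x_i$ up to a total of $k_i=\max\{m,\,MS_i^2/\sum_jS_j^2\}$ samples, rounded up or down. (If all $S_j^2$ vanish, take $k_i=m$.) Let $y_i$ be the mean of all $k_i$ samples.
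\item Interpolate the data $(x_i,y_i)$, and truncate the Chebyshev expansion of the interpolant at a degree $n\le\Nh$ to obtain $p_n$.
\end{enumerate}
Write $\sigma_i=\sigma(x_i)$ and $r_n=f-p_n^*$, where $p_n^*$ is the best uniform approximation of degree $n$. The main result of \cite{NZ}, Theorem 5, says that if each $\epsilon_{x_i}$ is subgaussian with parameter $\sigma_i$, then for $0<s<1$, $t>0$, $x\in[-1,1]$ and $N$ large enough,
\begin{equation}\label{eq:main}
\PP\left[|p_n(x)-f(x)|>\frac{2t\,\|\bm\sigma\|_2\sqrt{n+1}}{\sqrt{N\Nh(1-s)(1-r)}}+\bigl(\sqrt{8(n+1)}+1\bigr)\|r_n\|_\infty\right]\le 2e^{-t^2/2}.
\end{equation}

We use the setting of the original derivation \cite[Section 5.2]{NZ}. Thus $\Nh=O(\sqrt N)$, which includes the default $\Nh=\lfloor\sqrt N\rfloor$, and the degree $n$ is arbitrary but non-random. In practice $n$ is selected by Mallows' $C_p$; the effect of that selection is analysed neither there nor here. Two further points need to be made precise. First, $t$ is fixed before $N$ is taken large. Second, \emph{subgaussian with parameter $\sigma$} means $\E e^{u\epsilon}\le e^{\sigma^2u^2/2}$ for all real $u$, as in \cite[Chap.~2]{W}, which \cite{NZ} cites for the definition. The condition printed in \cite{NZ} is instead $\PP(|\epsilon|\ge u)\le2e^{-u^2/\sigma^2}$, which excludes $N(0,\sigma^2)$ itself. Our proof also covers this variant when the third moments vanish or $\Nh=o(\sqrt N)$. Section~\ref{sec:examples} shows that \eqref{eq:main} is false if either point is disregarded.

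In this paper we prove \eqref{eq:main} by a different route, which has three advantages.
\begin{enumerate}
\item It uses no exponential concentration inequality and no result from \cite{NZ} or \cite{MN}. The calculus of subgaussian and subexponential parameters disappears.
\item It proves more (Theorem~\ref{thm:main}). The parameter $s$ is not needed, both $2\sqrt{n+1}$ and $\sqrt{8(n+1)}$ become $\sqrt{2n+1}$, and heavy tails are allowed.
\item It closes two gaps. The argument in \cite{NZ} assumes that all variance estimates are accurate, without adding the probability that they are not. It then applies a theorem on independent centred noise to the $y_i$. However, the pre-samples enter both $k_i$ and $y_i$, so in general the $y_i$ are dependent and biased.
\end{enumerate}

\subsection{Motivation}

The proof rests on two ideas. The first is to \emph{run the algorithm twice on the same noise}, once with the estimated variances and once with the true ones. The noise in the second run is a plain sum of independent variables. We only need the difference between the runs to be negligible in probability, and second moments suffice for that.

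The second idea is to \emph{replace the pre-sample means and variances by Gaussians}. This shows at once that the variance estimates are accurate. It also removes the dependence between $k_i$ and the pre-sample means. Indeed, noise that is subgaussian with parameter equal to its standard deviation has third moment zero, so its sample mean and sample variance are uncorrelated, and their Gaussian replacements are independent.

The following is all that we use about the noise.

\begin{definition}\label{def:adm}
The noise is \emph{admissible} if $\E|\epsilon_{x_i}|^5\le C\sigma_i^5$ with $C$ independent of $i$ and $N$, and at least one of the following holds:
\[
\text{(a) }\ \E\epsilon_{x_i}^3=0\text{ for all $i$ and $N$};\qquad\qquad\text{(b) }\ \Nh=o(\sqrt N).
\]
\end{definition}

\textit{Notation.} Limits are taken as $N\to\infty$ with $r$ fixed and $1\le\Nh=O(\sqrt N)$, so that
\[
m\to\infty\qquad\text{and}\qquad\Nh+1=O(m).
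\]
We allow $f$, $n$ and $x$ to vary with $N$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $i$, and $o_\PP(1)$ denotes a quantity tending to $0$ in probability. Boldface letters are vectors indexed by the nodes, $\|Y\|_{L^2}=(\E|Y|^2)^{1/2}$, and $G$ is a standard normal variable.

\section{Earlier Work and Standard Tools}

We know of no derivation of \eqref{eq:main} other than that of \cite{NZ}. The work closest to ours is the following.
\begin{enumerate}
\item Noisy approximation: Matsuda and Nakatsukasa \cite{MN} introduced NoisyChebtrunc, and their Theorem 4.1 is the result invoked in \cite{NZ}. Writing $p_n(x)$ as a weighted sum of the data and applying Cauchy--Schwarz, as in Lemma~\ref{lem:weights}, is their approach. Adcock, Hientzsch, Narayan and Xu \cite{AHNX} allocate repeated samples for least squares, and control their variance estimates by Bernstein's inequality.
\item Adaptive allocation: comparing a randomly stopped sum with one of fixed length goes back to Anscombe \cite{A}. For a fixed number of populations, adaptive rules are known to match the known-variance rule asymptotically; see \'Etor\'e and Jourdain \cite{EJ} and Antos, Grover and Szepesv\'ari \cite{AGS}. Wang and Xi \cite{WX} study the reuse of a pilot sample in parametric subsampling. In our problem the number of estimated variances can be comparable to $m$, so their small effects can accumulate.
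\item Gaussian coupling: the mean-square form of the central limit theorem used in Lemma~\ref{lem:gauss} is a device of Mallows \cite{Ma} and of Bickel and Freedman \cite{BF}.
\end{enumerate}

We quote two textbook facts about random vectors in $\mathbb R^d$.
\begin{enumerate}
\item[(F1)] \emph{Lyapunov's central limit theorem} \cite[Sections 27 and 29]{B}. Let $Y_N$ be a finite sum of independent centred vectors. If $\operatorname{Cov}Y_N\to\Sigma$, and for some $p>2$ the sum of the $p$th absolute moments of the summands tends to $0$, then $Y_N$ converges in law to $N(0,\Sigma)$. The matrix $\Sigma$ may be singular.
\item[(F2)] For two laws with finite second moments, the minimum of $\|Y-Y'\|_{L^2}$ over all pairs $(Y,Y')$ with these marginals is attained and defines a metric $W_2$. Convergence in $W_2$ is equivalent to convergence in law together with convergence of $\E|Y|^2$ \cite[Lemmas 8.1 and 8.3]{BF}.
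\end{enumerate}

\section{Chebyshev Interpolation and Truncation}

\begin{lemma}\label{lem:weights}
There are weights $w_i$, depending only on $x$, $n$ and $\Nh$, such that $p_n(x)=\sum_iw_iy_i$,
\[
\|\bm w\|_2^2\le\frac{2n+1}{\Nh},\qquad\text{and}\qquad\Bigl|\sum_iw_if(x_i)-f(x)\Bigr|\le\bigl(\sqrt{2n+1}+1\bigr)\|r_n\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $\mu_i=1/\Nh$, halved for $i=0,\Nh$, so that $\sum_i\mu_i=1$. The Chebyshev polynomials $T_0,\dots,T_{\Nh}$ are orthogonal for $\langle g,h\rangle=\sum_i\mu_ig(x_i)h(x_i)$, with $\langle T_j,T_j\rangle$ equal to $1$ for $j=0,\Nh$ and to $1/2$ otherwise. Hence $p_n(x)=\sum_iw_iy_i$ with $w_i=\mu_iq(x_i)$, where $q=\sum_{j\le n}T_j(x)T_j/\langle T_j,T_j\rangle$, and
\[
\sum_i\frac{w_i^2}{\mu_i}=\langle q,q\rangle=\sum_{j\le n}\frac{T_j(x)^2}{\langle T_j,T_j\rangle}\le2n+1.
\]
This bounds $\|\bm w\|_2$, and gives $\|\bm w\|_1\le\sqrt{2n+1}$ by Cauchy--Schwarz. Since the weights reproduce $p_n^*$, we have $\sum_iw_if(x_i)-f(x)=\sum_iw_ir_n(x_i)-r_n(x)$, and the last claim follows.
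\end{proof}

\section{Known Noise Level}

If $\bm\sigma=0$, Lemma~\ref{lem:weights} already gives our error bounds, so assume $\bm\sigma\ne0$. Write the noise in the $j$th sample at $x_i$ as $\sigma_iX_{ij}$, $j\ge1$, taking $X_{ij}$ standard normal if $\sigma_i=0$. The $X_{ij}$ are independent, with mean $0$ and variance $1$. For admissible noise their fifth absolute moments are bounded.

If the variances were known, the algorithm would take $\kappa_i$ samples at $x_i$, where
\[
\kappa_i=\lceil\max\{m,M\lambda_i\}\rceil,\qquad\lambda_i=\sigma_i^2/\|\bm\sigma\|_2^2.
\]
Put
\[
\tau=\|\bm\sigma\|_2\sqrt{\frac{2n+1}{(1-r)N\Nh}},\qquad
b_i=\frac{w_i\sigma_i}{\tau\sqrt{\kappa_i}},\qquad
Z(\bm k)=\sum_ib_i\frac{\sqrt{\kappa_i}}{k_i}\sum_{j\le k_i}X_{ij}.
\]
Then $p_n(x)=\sum_iw_if(x_i)+\tau Z(\bm k)$. Since $\sigma_i^2/\kappa_i\le\|\bm\sigma\|_2^2/M$ and $M\ge(1-r)N$, Lemma~\ref{lem:weights} gives
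\begin{equation}\label{eq:split}
\|\bm b\|_2\le1,\qquad|p_n(x)-f(x)|\le\tau|Z(\bm k)|+\bigl(\sqrt{2n+1}+1\bigr)\|r_n\|_\infty.
\end{equation}

\begin{lemma}\label{lem:known}
For admissible noise and $t>0$, $\ \limsup\PP(|Z(\bm\kappa)+o_\PP(1)|>t)\le\PP(|G|>t)$.
\end{lemma}

\begin{proof}
Pass to a subsequence that attains the upper limit and on which $\|\bm b\|_2\to\beta\le1$. The coefficients $b_i/\sqrt{\kappa_i}$ of the $X_{ij}$ in $Z(\bm\kappa)$ are at most $m^{-1/2}$ in modulus, and their squares sum to $\|\bm b\|_2^2$. By (F1) with $p=3$, $Z(\bm\kappa)$ converges in law to $\beta G$. Adding $o_\PP(1)$ does not change this limit.
\end{proof}

\section{Unknown Noise Level}

It remains to show that $Z(\bm k)=Z(\bm\kappa)+o_\PP(1)$ for the allocation $\bm k$ of HeteroChebtrunc.

\subsection{Gaussian Replacement of the Pre-samples}

Let $U_i=m^{-1/2}\sum_{j\le m}X_{ij}$, and let $V_i$ be the sample variance of $X_{i1},\dots,X_{im}$, so that $S_i^2=\sigma_i^2V_i$.

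\begin{lemma}\label{lem:gauss}
For admissible noise there are Gaussian vectors $(U_i',V_i')$ on an enlarged probability space, independent over $i$, with mean $(0,1)$,
\[
\operatorname{Var}U_i'=1,\qquad\operatorname{Var}V_i'=O(1/m),\qquad\operatorname{Cov}(U_i',V_i')=\E X_{i1}^3/\sqrt m,
\]
such that $\|U_i-U_i'\|_{L^2}=o(1)$ and $\|V_i-V_i'\|_{L^2}=o(m^{-1/2})$.
\end{lemma}

\begin{proof}
Let $Q_i=m^{-1/2}\sum_{j\le m}(X_{ij}^2-1)$. The covariance matrix $\Sigma_i$ of $(U_i,Q_i)$ is that of $(X_{i1},X_{i1}^2)$, and is bounded. For each $N$ choose the $i$ that maximises the $W_2$ distance between the law of $(U_i,Q_i)$ and $N(0,\Sigma_i)$. Every subsequence has a further one on which $\Sigma_i$ has a limit $\Sigma$. There both laws tend to $N(0,\Sigma)$ in $W_2$, by (F1) with $p=5/2$ and (F2). So the maximal distance tends to $0$.

Take optimal couplings with $(U_i',Q_i')\sim N(0,\Sigma_i)$, independently over $i$, and set $V_i'=1+Q_i'/\sqrt m$. The claims follow from the identity
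\[
V_i=1+\frac{Q_i}{\sqrt m}+\frac{Q_i/\sqrt m+1-U_i^2}{m-1},
\]
whose last term is $O(1/m)$ in $L^2$ because $\E U_i^4\le3+\E X_{i1}^4/m$.
\end{proof}

\subsection{Comparison of the Two Allocations}

\begin{proposition}\label{prop:compare}
For admissible noise, $Z(\bm k)=Z(\bm\kappa)+o_\PP(1)$.
\end{proposition}

\begin{proof}
\emph{The allocation.} For $\bm v\in\mathbb R^{\Nh+1}$, let $\tilde v_i$ be the point of $[\frac12,2]$ nearest to $v_i$, and put
\[
K_i(\bm v)=\max\Bigl\{m,\ \frac{M\lambda_i\tilde v_i}{\sum_j\lambda_j\tilde v_j}\Bigr\},\qquad
d_i(\bm v)=\frac{K_i(\bm1)}{K_i(\bm v)}-1.
\]
By Lemma~\ref{lem:gauss} and Markov's inequality,
\[
\PP(|V_i-1|>\tfrac12)\le4^2\,\E(V_i-V_i')^2+4^4\,\E(V_i'-1)^4=o(1/m).
\]
There are $O(m)$ nodes, so with probability tending to $1$ every $V_i$ lies in $[\frac12,2]$, and then $k_i$ is $K_i(\bm V)$ rounded. On the complementary event we may redefine $k_i=\lceil K_i(\bm V)\rceil$ without affecting the claim.

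We have $K_i(\bm1)/K_i(\bm v)\le4$, and $\log$ is $2$-Lipschitz on $[\frac12,2]$, so
\[
|d_i(\bm v)-d_i(\bm v')|\le4\,|\log K_i(\bm v)-\log K_i(\bm v')|\le8|v_i-v_i'|+8\sum_j\lambda_j|v_j-v_j'|.
\]
Let $D_i=\kappa_i/k_i-1$, which differs from $d_i(\bm V)$ by a rounding error of at most $5/m$, and let $D_i'=d_i(\bm V')$. Since $d_i(\bm1)=0$ and $\sum_j\lambda_j=1$, Lemma~\ref{lem:gauss} yields
\begin{equation}\label{eq:D}
\|D_i'\|_{L^2}=O(m^{-1/2}),\qquad\|D_i-D_i'\|_{L^2}=o(m^{-1/2}).
\end{equation}
Now write $Z(\bm k)-Z(\bm\kappa)=A+B$, where $A$ collects the terms with $j\le m$ and $B$ those with $j>m$.

\emph{The later samples.} Given the pre-samples, $\bm k$ is fixed and the $X_{ij}$ with $j>m$ are still independent, with mean $0$ and variance $1$. For positive integers $k$ and $\kappa$,
\[
\kappa\sum_{j\ge1}\Bigl(\frac{1_{\{j\le k\}}}{k}-\frac{1_{\{j\le\kappa\}}}{\kappa}\Bigr)^2=\Bigl|\frac\kappa k-1\Bigr|.
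\]
Hence $\E B^2\le\sum_ib_i^2\,\E|D_i|\to0$.

\emph{The pre-samples.} We have $A=\sum_ia_iU_iD_i$ with $a_i=b_i\sqrt{m/\kappa_i}$. Here $\|\bm a\|_2\le1$, so $\|\bm a\|_1\le(\Nh+1)^{1/2}=O(\sqrt m)$. Let $A'=\sum_ia_iU_i'D_i'$. By Cauchy--Schwarz, Lemma~\ref{lem:gauss} and \eqref{eq:D},
\[
\E|A-A'|\le\sum_i|a_i|\bigl(\|D_i-D_i'\|_{L^2}+\|U_i-U_i'\|_{L^2}\|D_i'\|_{L^2}\bigr)=\|\bm a\|_1\,o(m^{-1/2})\to0.
\]
So far we have used neither (a) nor (b) of Definition~\ref{def:adm}, and we have shown
\begin{equation}\label{eq:reduce}
Z(\bm k)=Z(\bm\kappa)+A'+o_\PP(1).
\end{equation}
In case (a), the $U_i'$ are independent standard normals, independent of $\bm V'$ and hence of $\bm D'$. Therefore $\E(A')^2=\sum_ia_i^2\,\E(D_i')^2\to0$. In case (b), $\|\bm a\|_1=o(\sqrt m)$, so $\E|A'|\le\sum_i|a_i|\,\|D_i'\|_{L^2}\to0$.
\end{proof}

\begin{theorem}[Error bound for HeteroChebtrunc]\label{thm:main}
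Fix $0<r<1$ and $t>0$, and let $\Nh=O(\sqrt N)$. If the noise is admissible, then for any $f\in C[-1,1]$, $x\in[-1,1]$ and non-random $0\le n\le\Nh$, all of which may depend on $N$,
\[
\limsup_{N\to\infty}\PP\left[|p_n(x)-f(x)|>\frac{t\,\|\bm\sigma\|_2\sqrt{2n+1}}{\sqrt{N\Nh(1-r)}}+\bigl(\sqrt{2n+1}+1\bigr)\|r_n\|_\infty\right]\le\PP(|G|>t).
\]
Consequently \eqref{eq:main} holds for all $N\ge N_0$, with $N_0$ independent of $f$, $n$, $x$ and $s$. This applies in particular when each $\epsilon_{x_i}$ is subgaussian with parameter $\sigma_i$.
\end{theorem}

\begin{proof}
The displayed bound follows from \eqref{eq:split}, Proposition~\ref{prop:compare} and Lemma~\ref{lem:known}. It is uniform in $f$, $n$ and $x$, since these may vary arbitrarily with $N$. It implies \eqref{eq:main} because the threshold in \eqref{eq:main} is at least as large and $\PP(|G|>t)\le e^{-t^2/2}<2e^{-t^2/2}$.

Finally, let $X$ have mean $0$ and variance $1$, with $\E e^{uX}\le e^{u^2/2}$ for all $u$. Then $\E|X|^5\le5!\,\E(e^X+e^{-X})\le240\sqrt e$. Expanding at $u=0$ gives $u^3\,\E X^3\le O(u^4)$ for both signs of $u$, so $\E X^3=0$. Thus subgaussian noise is admissible.
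\end{proof}

\section{Large $t$ and Skewed Noise}\label{sec:examples}

The two examples in this section are not part of the proof. They justify the reading of \eqref{eq:main} given in the introduction.

\emph{The threshold $N_0$ must depend on $t$.} Take $f=0$, Gaussian noise with $\sigma(\pm1)=1$, and $\Nh=1$, $n=0$, $r=1/50$, $s=1/2$. A Gaussian sample mean is independent of the sample variance. So, given $S_0^2$ and $S_1^2$, the output $p_0=(y_0+y_1)/2$ is centred normal with variance $(1/k_0+1/k_1)/4$. This is at least $25/N$ on the event $k_0=m$, which has some probability $q_N>0$. The threshold in \eqref{eq:main} is below $4.1t/\sqrt N$, so the left side is at least $q_N\PP(|G|>0.82t)$. For each fixed large $N$, this exceeds $2e^{-t^2/2}$ once $t$ is large.

\emph{A tail condition alone is not enough.} The condition $\PP(|\epsilon_{x_i}|\ge u)\le2e^{-u^2/\sigma_i^2}$ bounds the fifth moments, so Theorem~\ref{thm:main} applies to it under (a) or (b). To see that it does not suffice by itself, let $X$ equal $3/\sqrt6$ with probability $2/5$ and $-2/\sqrt6$ otherwise. Then $\E X=0$, $\E X^2=1$, $\E X^3=1/\sqrt6$ and $\PP(|X|\ge u)\le2e^{-u^2}$ for $u\ge0$. Take $f=0$, $n=0$, $\Nh=\lfloor\sqrt N\rfloor$ and $r=10^{-5}$. Let the noise be distributed as $\sigma(x)X$, where $\sigma(x)^2=1$ for $x<0$ and $\sigma(x)^2=4r$ for $x\ge0$.

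For large $N$ we have $M\lambda_i\ge4m$ at every node, and $\kappa_i\le8m$ when $x_i\ge0$. The first inequality gives $d_i(\bm v)=\sum_j\lambda_j\tilde v_j/\tilde v_i-1$. By Taylor expansion and $\max_j\lambda_j=O(1/m)$,
\[
D_i'=\sum_j\lambda_j(V_j'-1)-(V_i'-1)+O(1/m)=-(V_i'-1)+O(1/m)\quad\text{in }L^2.
\]
Thus $A'=-\sum_ia_iU_i'(V_i'-1)+o_\PP(1)$. The sum has independent terms, variance $O(1/m)$ and mean $\Delta=\sum_ib_i/\sqrt{6\kappa_i}$, so \eqref{eq:reduce} gives $Z(\bm k)=Z(\bm\kappa)-\Delta+o_\PP(1)$. Since $b_i\sim\mu_i\Nh^{1/2}$ and $m\sim r\Nh$, the nodes $x_i\ge0$ alone give $\liminf\Delta\ge(192r)^{-1/2}>20$. As $\E Z(\bm\kappa)^2\le1$, Chebyshev's inequality yields $\liminf\PP(|Z(\bm k)|>8)\ge0.99$. But \eqref{eq:main} with $t=2$ and $s=3/4$ would bound this probability by $2e^{-2}<0.28$.

\section{Discussion}

For admissible noise, HeteroChebtrunc has to first order the same pointwise error as it would have if the variances were known. The error bound is then a consequence of the central limit theorem. When $\Nh$ is of order $\sqrt N$, the property of subgaussian noise that matters is its vanishing third moment, since for skewed noise the reuse of pre-samples creates a bias of the same order as the error.

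As in \cite{NZ}, the threshold $N_0$ is not explicit. Two natural questions remain open: how large $N_0$ must be, and whether the same bound holds when the randomness of the degree selected by Mallows' $C_p$ is taken into account.

\end{document}
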